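# Saturation Is Complete for the Two-Way Mu-Calculus over Pushdown Systems with Synchronous Stack Transductions and Private Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pushdown systems that may rewrite their whole stack using a fixed finite set of length-preserving rational transductions, and may use private stack symbols which the transductions skip. For every such set, model checking the modal μ-calculus with backwards modalities is decidable if and only if all denotations are regular, and if and only if a single saturation algorithm always terminates. The algorithm is then within an elementary overhead of any decision procedure.

## 1 Introduction

Hague and Ong showed that saturation computes the denotation of a modal μ-calculus formula over a pushdown system [8], and then added backwards modalities [9]. Here we ask how far the method extends when a system may modify its entire stack. For length-preserving rational modifications that skip private symbols, we show that it extends exactly as far as decidability does.

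Pushdown systems with transductions were introduced by Uezato and Minamide [16] to cover stack inspection and discrete time. The model is Turing complete. They showed that reachability is decidable when the transductions have a finite closure, and Song et al. [14] gave saturation procedures for reachability in that case. We give a necessary and sufficient condition for the full μ-calculus with backwards modalities.

Fix a finite set $\mathcal R$ of length-preserving rational transductions. An *$\mathcal R$-pushdown system* may push, pop, or apply a member of $\mathcal R$ to its stack. It may also use *private* stack symbols of its own choosing, which the transductions skip. Let $MC(\mathcal R)$ be the model-checking problem for these systems, with backwards modalities and regular atomic propositions.

**Theorem 1.** *The following are equivalent.*

1. *$MC(\mathcal R)$ is decidable.*
2. *Over every $\mathcal R$-pushdown system with regular atomic propositions, every closed formula has a regular denotation.*
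3. *$\mathcal R$ is tame (Definition 1).*

*The algorithm of Section 3 terminates on all inputs exactly in this case, and returns a finite automaton for the denotation. If $MC(\mathcal R)$ is decidable in time $T$, where $T$ is non-decreasing and $T(n)\ge n$, then the algorithm runs in time $E(T(E(n)))$ for an elementary function $E$.*

Condition 2 makes no effectiveness assumption. For several families of transductions, tameness has a simple form. Write $\widehat{\mathcal R}$ for the closure of $\mathcal R$ under converses and residuals.

**Theorem 2.**

1. *If $MC(\mathcal R)$ is decidable, then $\widehat{\mathcal R}$ generates a finite monoid. The converse holds if every word has boundedly many images and preimages. In particular, if $\mathcal R$ consists of the states of an invertible Mealy automaton reading from the top, then $MC(\mathcal R)$ is decidable iff they generate a finite group.*
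2. *If $\mathcal R$ consists of equivalence relations on symbols, applied letter by letter, then $MC(\mathcal R)$ is decidable iff they form a chain under inclusion.*
3. *If $\mathcal R=\{\tau\}$, where $\tau$ is computed by a Mealy automaton reading from the bottom, then $MC(\mathcal R)$ is decidable iff $\tau$ has finitely many distinct powers.*
4. *It is undecidable, given $\mathcal R$, whether $MC(\mathcal R)$ is decidable.*

By items 1 and 2, the finiteness condition of [16], applied to $\mathcal R$ and its converses, is necessary but not sufficient. The decidable side of item 2 includes the binary tree with the equal-level predicate, whose monadic second-order theory is undecidable [15]. Item 3 includes discrete time with ages truncated at a constant.

The projection of states at fixed points, and the notions of valuation soundness and completeness, come from [8]. The enumeration in Lemma 7 is the "natural chain" construction of dynamic logic [10]. Games combining a stack with a counter are known to be undecidable [1], and Sağlam and Zetzsche study the boundary for valence systems [13]. The chain condition in item 2 parallels information forks [6] and results on knowledge with perfect recall over finite systems [4, 12].

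## 2 Preliminaries

### 2.1 Systems and Formulas

Fix a non-empty finite alphabet $\Sigma$ of *shared* symbols. A *transduction* is a relation between words of $\Sigma^*$ of equal length that is accepted by a finite automaton over $\Sigma\times\Sigma$. The *residual* of $R$ by $a,b\in\Sigma$ is $R_{a,b}=\{(u,v)\mid au\mathrel R bv\}$. The closure $\widehat{\mathcal R}$ is finite, since a regular language has finitely many left quotients and $(R_{a,b})^{-1}=(R^{-1})_{b,a}$.

A system has a stack alphabet $\Gamma=\Sigma\uplus\Delta$, where $\Delta$ is its finite set of private symbols. Stacks are words of $\Gamma^*$ with the top on the left. The *skeleton* of a stack is obtained by replacing each shared symbol by $*$. We extend $R$ to $\Gamma^*$: two stacks are related if they have the same skeleton and their subwords of shared symbols are related.

The *operations* are the identity, the members of $\mathcal R$, the relations $push_\gamma=\{(w,\gamma w)\mid w\in\Gamma^*\}$, and $pop_\gamma=push_\gamma^{-1}$. An $\mathcal R$-pushdown system has finitely many control states and commands $(p,o,p')$. Such a command gives a transition $\langle p,w\rangle\hookrightarrow\langle p',w'\rangle$ whenever $w\mathrel o w'$.

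Formulas are in positive form. They are built from propositions and their negations, variables, $\wedge$, $\vee$, $\mu$, $\nu$, the modalities $\Box,\Diamond$ over successors, and the modalities $\overline\Box,\overline\Diamond$ over predecessors. As in [9], they are interpreted over all configurations. An instance of $MC(\mathcal R)$ consists of a system, finite automata for the propositions, a closed formula and a configuration.

It is convenient to remove control states. *Stack formulas* denote subsets of $\Gamma^*$ and are given by
$$\varphi ::= \top\mid\bot\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle o\rangle\varphi\mid[o]\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi ,$$
where $o$ is $push_\gamma$, $pop_\gamma$ or a member of $\widehat{\mathcal R}$.

A formula over a system translates to one stack formula for each control state. At $p$, the formula $\Diamond\psi$ becomes $\bigvee_{(p,o,p')}\langle o\rangle\psi_{p'}$ and $\overline\Diamond\psi$ becomes $\bigvee_{(p',o,p)}\langle o^{-1}\rangle\psi_{p'}$, with identity modalities dropped. Boxes are dual. A regular set is the least solution of equations using pop modalities. Simultaneous fixed points are eliminated by Bekić's principle [5].

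Conversely, on $\Gamma^*$ the residual $R_{a,b}$ is the composition of $push_a$, $R$ and $pop_b$. It therefore suffices to express the operations and their converses. Take a control state $0$ and, for each operation $o$, a state $o$ with commands $(0,id,o)$ and $(o,o,0)$. Let the proposition $at_o$ hold in state $o$. At state $0$, we express $\langle o\rangle\psi$ by $\Diamond(at_o\wedge\Diamond\psi)$ and $\langle o^{-1}\rangle\psi$ by $\overline\Diamond(at_o\wedge\overline\Diamond\psi)$.

Both translations take elementary time. Hence we work with stack formulas, and assume from now on that $\mathcal R=\widehat{\mathcal R}$.

### 2.2 Frames and Tameness

A *frame* is a finite set with a binary relation for each $R\in\mathcal R$, such that $R$ and $R^{-1}$ are interpreted by converse relations. The stacks with a given skeleton form a frame, called a *level*. A *component* of a frame is a connected component under the union of its relations. When no frame is specified, we mean a component of a level.

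A *$k$-colouring* $X$ of a frame $F$ is a tuple of $k$ subsets. The *contraction* $F/X$ is the quotient of $F$ by the largest bisimulation respecting $X$, with the colours then forgotten. A *bounded morphism* is a map between frames whose graph is a bisimulation. We use the following standard facts [3].

- The sets *generated* by $X$, using Boolean operations and the operators $\langle R\rangle$, are exactly the unions of bisimilarity classes.
- The quotient map $F\to F/X$ is a bounded morphism.
- A bounded morphism $h:F\to F'$ maps components onto components. If $h$ is surjective, then $F/h^{-1}(X)\cong F'/X$.

The frame $\Sigma\otimes F$ has points $\Sigma\times F$, and
$$(a,x)\mathrel R(b,y)\iff x\mathrel{R_{a,b}}y .$$
This resembles the product update of epistemic logic [2]. If $h$ is a bounded morphism, so is $id\times h:\Sigma\otimes F\to\Sigma\otimes F'$. If $L$ is the level with skeleton $\sigma$, then the level with skeleton $*\sigma$ is $\Sigma\otimes L$. For $d\in\Delta$, the level with skeleton $d\sigma$ is a copy of $L$.

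**Definition 1 (Tameness).** For $k\ge1$, let $\mathcal C_k$ be the least set of frames, up to isomorphism, such that

1. the level $\{\varepsilon\}$ belongs to $\mathcal C_k$, and
2. if $F\in\mathcal C_k$, $C$ is a component of $\Sigma\otimes F$, and $X$ is a $k$-colouring of $C$, then $C/X\in\mathcal C_k$.

Let $\beta(k)$ be the supremum of the sizes of the frames in $\mathcal C_k$. We call $\mathcal R$ *tame* if $\beta(k)$ is finite for all $k$.

## 3 The Algorithm

The input is a closed stack formula $\chi$ whose bound variables are distinct. Let $n=|\chi|+|\Gamma|$ and $K=2n^2$. The algorithm first computes $\mathcal C_K$ by applying Definition 1 until no new frame appears. It then saturates an alternating automaton whose transitions may contain modalities.

A *term* over a set $Q$ is built from the elements of $Q$ using $\top,\bot,\wedge,\vee$, and $\langle R\rangle,[R]$ for $R\in\mathcal R$. A *valuation* $V$ assigns a set of stacks to each $q\in Q$, and $t(V)$ is the resulting value of $t$. We write $t\preceq t'$ if $t$ implies $t'$ in every frame of $\mathcal C_K$, under every assignment of subsets to $Q$. Terms are *equivalent* if $\preceq$ holds in both directions.

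An *automaton* $A=(Q,\delta)$ has a term $\delta(q,\gamma)$ over $Q$ for each $q\in Q$ and $\gamma\in\Gamma$, and a truth value $\delta(q,\varepsilon)$. It acts monotonically on valuations by
$$A(V)(q)=\{\varepsilon\mid\delta(q,\varepsilon)=\top\}\cup\{\gamma w\mid w\in\delta(q,\gamma)(V)\}.$$
This action is *guarded*: membership of a stack in $A(V)(q)$ depends only on the restriction of $V$ to strictly shorter stacks.

The *derivative* $\partial_\gamma$ in $A$ commutes with the Boolean connectives and constants. For $a\in\Sigma$ and $d\in\Delta$ we put
$$\partial_\gamma q=\delta(q,\gamma),\qquad \partial_d\langle R\rangle t=\langle R\rangle\partial_d t,\qquad \partial_a\langle R\rangle t=\bigvee_{b\in\Sigma}\langle R_{a,b}\rangle\partial_b t ,$$
and dually for $[R]$. Let $\partial_\varepsilon t$ be the truth value of $t$ at $\varepsilon$ when each $q$ has value $\delta(q,\varepsilon)$ there. Induction on $t$ gives, for every $V$,
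$$\gamma w\in t(A(V))\iff w\in(\partial_\gamma t)(V),\qquad \varepsilon\in t(A(V))\iff\partial_\varepsilon t=\top. \tag{1}$$

Let $N(\varphi)$ be the set of subformula occurrences of $\varphi$ that begin with a pop modality or a fixed point. The call $Sat(A,\varphi)$ takes an automaton in which each free variable of $\varphi$ is identified with a state. It adds a fresh copy of $N(\varphi)$ to the states, and returns the new automaton together with a term. Below, $x$ ranges over $\Gamma\cup\{\varepsilon\}$.

**Procedure 1** $Sat(A,\varphi)$

- If $\varphi$ is $\top$, $\bot$ or a variable, return $(A,\varphi)$.
- If $\varphi$ is a fixed point, return $Fix(A,\varphi)$.
- Otherwise compute $(A_i,t_i)=Sat(A,\psi_i)$ for the immediate subformulas $\psi_i$.
  - For $\psi_1\wedge\psi_2$, return $(A_1\cup A_2,\,t_1\wedge t_2)$, and similarly for $\vee$.
  - For $\langle R\rangle\psi_1$, return $(A_1,\langle R\rangle t_1)$, and similarly for $[R]$.
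  - For $\langle push_\gamma\rangle\psi_1$ or $[push_\gamma]\psi_1$, return $(A_1,\partial_\gamma t_1)$.
  - For $\langle pop_\gamma\rangle\psi_1$, add to $A_1$ a state $q$ with $\delta(q,\gamma)=t_1$ and $\delta(q,x)=\bot$ for $x\ne\gamma$. Return this automaton and $q$. For $[pop_\gamma]\psi_1$, use $\top$ in place of $\bot$.

**Procedure 2** $Fix(A,\mu Z.\psi)$

1. Let $N$ be a fresh copy of $N(\mu Z.\psi)$, and identify $Z$ with the state for $\mu Z.\psi$. Let $B$ extend $A$ by $N$, with $\delta(q,x)=\bot$ for all $q\in N$.
2. Compute $(B',t)=Sat(B,\psi)$. For $q\in N\setminus\{Z\}$, write $q'$ for its new copy in $B'$. Add to $B'$ a state $Z'$ with $\delta(Z',x)=\partial_x t$.
3. For $q\in N$, obtain $\delta^+(q,x)$ from $\delta(q',x)$ by erasing all primes.
4. If $\delta^+(q,x)\preceq\delta(q,x)$ for all $q\in N$ and all $x$, return $(B,Z)$.
5. Otherwise replace each such $\delta(q,x)$ in $B$ by $\delta(q,x)\vee\delta^+(q,x)$, and go to step 2.

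For $\nu Z.\psi$, start from $\top$, reverse the test in step 4, and use $\wedge$ in step 5.

Finally, let $(A,t)$ be the result of $Sat$ on the empty automaton and $\chi$. The output is a deterministic automaton that reads a stack from the top. Its states are terms, and its initial state is $t$. On $\gamma$ it moves from $s$ to $\partial_\gamma s$, or to an equivalent term if one has already been generated. A state $s$ is accepting if $\partial_\varepsilon s=\top$.

## 4 Termination

**Lemma 1 (Termination).** *The algorithm terminates on all inputs iff $\mathcal R$ is tame.*

*Proof.* Each frame yields finitely many frames under Definition 1. Thus the computation of $\mathcal C_K$ terminates iff $\beta(K)$ is finite. Since $\beta$ is non-decreasing and $K$ grows with the input, tameness is necessary.

Suppose $\mathcal C_K$ is finite. Associate with a term the set of triples, consisting of a frame of $\mathcal C_K$, an assignment and a point, at which it holds. For a fixed set of states there are finitely many triples, and $\preceq$ is inclusion of these sets.

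In Procedure 2 the states of $B$ are fixed. For $\mu$, every round but the last enlarges the set of some $\delta(q,x)$ and shrinks none. The case of $\nu$ is dual. So $Sat$ terminates, by induction on the formula. There are finitely many terms up to equivalence, so the final construction terminates too. ∎

### 4.1 Complexity

Write $\beta=\beta(K)$. There are $2^{O(\beta^2)}$ frames in $\mathcal C_K$ and $O(n^2)$ states at any time. The number of triples is therefore at most $D=2^{O(\beta^2+n^2\beta)}$. Each loop has $O(n^2D)$ rounds, loops are nested to depth at most $n$, and the output has at most $2^D$ states.

Store terms with shared subterms. Each derivative or renaming then multiplies the total size by at most a polynomial in $n$. Hence the running time is elementary in $n+\beta(2n^2)$.

## 5 Correctness

The relation $t\preceq t'$ need not imply $t(V)\subseteq t'(V)$ for an arbitrary valuation. We first identify valuations for which it does, and show that they include the denotations of formulas.

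**Definition 2 (Causality).** A finite family $\mathcal V$ of sets of stacks is *causal* if the following holds. Whenever $w$ and $w'$ are bisimilar points of a level coloured by $\mathcal V$, and $\gamma\in\Gamma$, the stacks $\gamma w$ and $\gamma w'$ belong to the same members of $\mathcal V$.

**Lemma 2 (Contractions).** *If $\mathcal V$ is causal and has at most $k$ members, then $C/\mathcal V\in\mathcal C_k$ for every component $C$. Hence, if $V$ takes its values in a causal family of at most $K$ sets, then $t\preceq t'$ implies $t(V)\subseteq t'(V)$.*

*Proof.* We use induction on the length of the stacks in $C$. The case $C=\{\varepsilon\}$ is immediate. Otherwise, removing the top symbol maps edges to edges, so it maps $C$ into a component $D$. Let $F=D/\mathcal V$, which is in $\mathcal C_k$ by induction, and let $h:D\to F$ be the quotient map.

Suppose the top symbols in $C$ are shared. Then $C$ is a component of $\Sigma\otimes D$. By causality, the colouring of $\Sigma\otimes D$ is the inverse image under $id\times h$ of a colouring $X$ of $\Sigma\otimes F$. The image of $C$ is a component $C'$ of $\Sigma\otimes F$, and $C/\mathcal V\cong C'/X\in\mathcal C_k$.

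Suppose the top symbol is private. Then $C\cong D$, and causality gives $C/\mathcal V\cong F/X$ for some $k$-colouring $X$. If $F$ is $\{\varepsilon\}$ we are done. Otherwise $F=C_0/X_0$ as in Definition 1. Then $F/X$ is the contraction of $C_0$ under the inverse image of $X$, which is in $\mathcal C_k$.

The last statement follows because terms are invariant under bisimulation. ∎

Let $V$ be a valuation of the free variables of $\varphi$. Working from the outside in, give each bound variable the denotation of its binder. Every subformula occurrence then has a value. Let $V^\varphi$ be the resulting valuation of $N(\varphi)$. It is monotone in $V$. We also regard a valuation as the family of its values.

**Lemma 3 (Causality of Denotations).** *If $V$ takes its values in a causal family $\mathcal V$, then $\mathcal V\cup V^\varphi$ is causal.*

*Proof.* Consider the parity game that evaluates $\varphi$ under $V$ [5]. Its positions are pairs $(\theta,w)$, and the verifier wins from $(\theta,w)$ iff $w$ is in the value of $\theta$. Fix a level $L$, and let $\approx$ be bisimilarity on $L$ coloured by $\mathcal V\cup V^\varphi$.

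Modify the game as follows. If $w\in L$ and $\theta$ begins with a pop modality, make $(\theta,w)$ terminal and award it to its winner in the original game. A winning strategy never leaves its owner's winning region, so it remains winning. Hence no position changes its winner.

Relate $uw$ to $uw'$ whenever $u\in\Gamma^*$ and $w\approx w'$. By induction on $|u|$, this is a bisimulation for $\mathcal R$ that respects $\mathcal V$. Indeed, agreement on $\mathcal V$ passes to longer stacks by causality. An $R$-edge between longer stacks is matched by matching the $R_{a,b}$-edge or $R$-edge beneath their top symbols.

Now relate the positions $(\theta,uw)$ and $(\theta,uw')$. They have the same owner and priority, and they agree on free variables. Moves along $\mathcal R$, pushes, and moves that leave the stack unchanged are matched. Pops are matched when $u\ne\varepsilon$. When $u=\varepsilon$, pop positions are terminal, and they have the same winner because $V^\varphi(\theta)$ is one of the colours.

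Related positions are thus bisimilar in the modified game, and have the same winner. Taking $u=\gamma$ proves the lemma. ∎

Define $c(\varphi)$ to be the maximum of $c$ over the immediate subformulas of $\varphi$ (zero if there are none), plus $2|N(\varphi)|$ if $\varphi$ is a fixed point. Then $c(\chi)\le K$. A valuation is *admissible for $\varphi$* if it takes its values in a causal family of at most $K-c(\varphi)$ sets.

**Definition 3 (Correctness Conditions).** An automaton $A$ is *$V$-sound* if $A(V)\subseteq V$, and *$V$-complete* if $V\subseteq A(V)$. Let $(A',t)=Sat(A,\varphi)$, let $V$ be a valuation of the states of $A$ that is admissible for $\varphi$, and let $V'=(V,V^\varphi)$. The conditions are:

1. If $A$ is $V$-sound, then $A'$ is $V'$-sound and $t(V')\subseteq[\![\varphi]\!]_V$.
2. If $A$ is $V$-complete, then $A'$ is $V'$-complete and $t(V')\supseteq[\![\varphi]\!]_V$.

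**Lemma 4 (Valuation Soundness).** *Every call satisfies condition 1.*

*Proof.* We use induction on $\varphi$, noting that no call changes the transitions of its input automaton. Constants and variables are immediate. Boolean connectives and the modalities for $\mathcal R$ follow by monotonicity.

**Case push.** If $w\in(\partial_\gamma t_1)(V')$, then (1) and induction give
$$\gamma w\in t_1(A_1(V'))\subseteq t_1(V')\subseteq[\![\psi_1]\!]_V .$$

**Case pop.** For the diamond, the new state $q$ satisfies
$$A'(V')(q)=\gamma\cdot t_1(V')\subseteq\gamma\cdot[\![\psi_1]\!]_V=[\![\varphi]\!]_V=V'(q).$$
For the box, all stacks not beginning with $\gamma$ are added to both sides.

**Fixed points.** Let $\varphi$ be $\mu Z.\psi$ or $\nu Z.\psi$, and let $\mathcal V$ witness the admissibility of $V$. For a set of stacks $S$, let $\Psi(S)$ be the valuation of $N$ that sends $Z$ to $[\![\psi]\!]_{V[Z\mapsto S]}$ and agrees with $(V[Z\mapsto S])^\psi$ elsewhere. The map $\Psi$ is monotone. Writing $M=V^\varphi$, we have $M(Z)=[\![\varphi]\!]_V$ and $M=\Psi(M(Z))$.

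Consider one round, with automata $B$ and $B'$. For valuations $U,W$ of $N$ and $q\in N$, put
$$G(U)(q)=B(V,U)(q),\qquad H(U,W)(q)=B'(V,U,W)(q'),$$
where $W$ is placed on the primed states. The transitions $\delta^+$ define the map $U\mapsto H(U,U)$. We must prove that $G(M)\subseteq M$ in the last round.

If $(V,U)$ is admissible for $\psi$ and $W=\Psi(U(Z))$, then
$$G(U)\subseteq U\ \Longrightarrow\ H(U,W)\subseteq W. \tag{2}$$
Indeed, the premise makes $B$ sound for $(V,U)$, so the induction hypothesis gives the conclusion for $q\ne Z$. For $Z$, it combines with (1) to give
$$H(U,W)(Z)=t(B'(V,U,W))\subseteq t(V,U,W)\subseteq W(Z).$$

**Case $\mu Z.\psi$.** By Lemma 3, $(V,M)$ is admissible for $\psi$. In the first round $G(M)$ is empty. If $G(M)\subseteq M$ in some round, then (2) gives $H(M,M)\subseteq M$, so step 5 preserves the inclusion.

**Case $\nu Z.\psi$.** Consider the last round. By guardedness, induction on length defines a valuation $U$ with
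$$U=M\cup G(U).$$

We claim that $\mathcal V\cup M\cup U$ is causal. Let $w,w'$ be bisimilar for this family. Then $\gamma w,\gamma w'$ agree on $\mathcal V\cup M$ by Lemma 3. Also $w,w'$ agree on all terms evaluated in $(V,U)$, so $\gamma w,\gamma w'$ agree on $G(U)$, and hence on $U$.

This family has at most $K-c(\varphi)+2|N|=K-c(\psi)$ members. Thus $(V,U)$ is admissible for $\psi$, and Lemma 2 applies to the test in step 4. With $W=\Psi(U(Z))$, that test, implication (2) and monotonicity of $\Psi$ give respectively
$$G(U)\subseteq H(U,U),\qquad H(U,W)\subseteq W,\qquad M\subseteq W.$$

We show $U\subseteq W$ by induction on length. A stack in $U(q)$ lies in $M(q)\subseteq W(q)$ or in $H(U,U)(q)$. In the second case, guardedness and the induction hypothesis put it in $H(U,W)(q)\subseteq W(q)$.

In particular $U(Z)\subseteq[\![\psi]\!]_{V[Z\mapsto U(Z)]}$. So $U(Z)$ is contained in the greatest fixed point $M(Z)$, and therefore equals it. It follows that $W=M$, then $U=M$, and finally $G(M)\subseteq M$. ∎

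**Lemma 5 (Valuation Completeness).** *Every call satisfies condition 2.*

*Proof.* The proof is the order dual of the preceding one. Outside fixed points, reverse the inclusions. For fixed points, (2) becomes: $U\subseteq G(U)$ implies $W\subseteq H(U,W)$.

**Case $\nu Z.\psi$.** The inclusion $M\subseteq G(M)$ holds in the first round. It implies $M\subseteq H(M,M)$, so step 5 preserves it.

**Case $\mu Z.\psi$.** In the last round, define $U=M\cap G(U)$ and $W=\Psi(U(Z))$. Admissibility follows as before, and we obtain
$$H(U,U)\subseteq G(U),\qquad W\subseteq H(U,W),\qquad W\subseteq M.$$
Induction on length gives $W\subseteq U$. Thus $U(Z)$ is a pre-fixed point of $\psi$ and contains $M(Z)$. Hence $W=U=M$ and $M\subseteq G(M)$. ∎

**Proposition 6.** *The output of the algorithm accepts $[\![\chi]\!]$.*

*Proof.* The empty valuation is admissible for $\chi$, and the empty automaton is sound and complete for it. Let $V$ be its extension to $N(\chi)$. Lemmas 4 and 5 give $A(V)=V$ and $t(V)=[\![\chi]\!]$.

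By (1), $(\partial_\gamma s)(V)$ is the left quotient of $s(V)$ by $\gamma$. By Lemmas 2 and 3, equivalent terms have the same value under $V$. So the state reached on a word $u$ has value $u^{-1}[\![\chi]\!]$, and it is accepting iff this set contains $\varepsilon$. ∎

## 6 The Necessity of Tameness

Fix $k$. We show that one formula can build every frame of $\mathcal C_k$ on the stack, and can then count up to the size of that frame. We describe the counting as a recursive program over sets.

### 6.1 Programs

A program has finitely many variables and procedures, and each procedure $f$ has a body $e_f$. Expressions are given by
$$e::=x\mid\emptyset\mid\neg e\mid e\cup e\mid\langle R\rangle e\mid\textbf{if }e\textbf{ then }e\textbf{ else }e\mid f[\alpha].$$
Here $\alpha$ is an *assignment* of an expression to each variable, with $\alpha(x)=x$ unless stated otherwise.

Programs are evaluated in a connected frame, with each variable holding a subset. A conditional takes its first branch iff its test is non-empty. A call $f[\alpha]$ evaluates all the $\alpha(x)$, and then evaluates $e_f$ with these as the values of the variables.

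We write $f(e_1,\dots,e_j)$ when $\alpha$ sets the displayed parameters of $f$. We write $1$ for $\neg\emptyset$, and test equality using symmetric difference. There are variables $g_1,\dots,g_k$ which no assignment changes.

**Lemma 7 (Enumeration).** *There is a procedure $Next$, depending only on $k$ and $\mathcal R$, with the following property. Let $g_1,\dots,g_k$ hold a colouring $X$ of a connected frame $C$. Then the $m=2^{|C/X|}$ sets generated by $X$ can be listed as $\emptyset=Y_0,Y_1,\dots,Y_{m-1}$ so that $Next(Y_j)$ evaluates to $Y_{(j+1)\bmod m}$.*

*Proof.* Let $op_1(u,v),\dots,op_r(u,v)$ list the expressions $g_i$, $\neg u$, $u\cup v$ and $\langle R\rangle u$. Given $Y_0,\dots,Y_j$, let $Y_{j+1}$ be the first set $op_l(Y_i,Y_{i'})$ with $i,i'\le j$ that has not yet been listed, taking $(i,i',l)$ in lexicographic order. When there is none, the list consists of all generated sets. Define

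$$\begin{aligned}
Next(x)={}&Find(\emptyset,\emptyset,x)\\[2pt]
New(s,u,x)={}&\textbf{if }s=u\textbf{ then }\emptyset\textbf{ else if }u=x\textbf{ then }1\textbf{ else }New(s,Next(u),x)\\[2pt]
Find(u,v,x)={}&\textbf{if }New(op_1(u,v),\emptyset,x)\textbf{ then }op_1(u,v)\ \cdots\\
&\textbf{else if }New(op_r(u,v),\emptyset,x)\textbf{ then }op_r(u,v)\\
&\textbf{else if }v\ne x\textbf{ then }Find(u,Next(v),x)\\
&\textbf{else if }u\ne x\textbf{ then }Find(Next(u),\emptyset,x)\textbf{ else }\emptyset .
\end{aligned}$$

We use induction on $j$. When $x=Y_j$, the procedures $New$ and $Find$ call $Next$ only on sets $Y_i$ with $i<j$. Therefore $New(s,\emptyset,Y_j)$ tests whether $s\notin\{Y_0,\dots,Y_j\}$, and $Find$ performs the search above. It returns $\emptyset$ when the search fails. ∎

For $j\ge1$, we compute $Y_{j-1}$ as $Prev(\emptyset,Y_j)$, where
$$Prev(u,x)=\textbf{if }Next(u)=x\textbf{ then }u\textbf{ else }Prev(Next(u),x).$$

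Let $\mathcal M$ be a deterministic counter machine, started with zero counters. Represent the number $j$ by $Y_j$. For each instruction $\ell$, take a procedure $Run_\ell(\bar x,z)$, where $\bar x$ holds the counters and $z$ bounds the number of remaining steps. It returns $1$ if $\ell$ is the halting instruction, and otherwise returns $\emptyset$ if $z=\emptyset$. In the remaining case it performs the instruction, decrements $z$, and calls the procedure of the next instruction.

Let $Halt=Run_{\ell_0}(\bar\emptyset,z)$, where $\ell_0$ is the initial instruction. If $z=Y_j$, no counter exceeds $j$. So $Halt$ evaluates to $1$ if $\mathcal M$ halts within $j$ steps, and to $\emptyset$ otherwise.

We add variables $y_{i,a}$ for $i\le k$ and $a\in\Sigma$. When $x$ is $z$ or some $y_{i,a}$, let $inc_x$ be the assignment $[x\mapsto Next(x)]$. Finally, fix one of the $y_{i,a}$, call it $y$, and let
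$$Eq=\textbf{if }z=y\textbf{ then }1\textbf{ else }\emptyset .$$

### 6.2 Translation into Formulas

The private symbols are the assignments $inc_x$ and the finitely many assignments occurring in calls. For every variable and subexpression $e$ above, take two unknown sets of stacks $e^+$ and $e^-$. They represent $e$ and its complement. Put
$$Some(\varphi)=\mu Z.\,\varphi\vee\bigvee_R\langle R\rangle Z,\qquad All(\varphi)=\nu Z.\,\varphi\wedge\bigwedge_R[R]Z .$$
Since $\mathcal R$ is closed under converses, these formulas quantify over the current component. In particular, all stacks of a component agree on them. This is where the backwards modalities are needed.

For $s\in\{+,-\}$, the equations are

$$\begin{aligned}
\emptyset^+&=\bot, & \emptyset^-&=\top,\\
(\neg e)^+&=e^-, & (\neg e)^-&=e^+,\\
(e_1\cup e_2)^+&=e_1^+\vee e_2^+, & (e_1\cup e_2)^-&=e_1^-\wedge e_2^-,\\
(\langle R\rangle e)^+&=\langle R\rangle e^+, & (\langle R\rangle e)^-&=[R]e^-,
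\end{aligned}$$

$$\begin{aligned}
(\textbf{if }e_0\textbf{ then }e_1\textbf{ else }e_2)^s&=(Some(e_0^+)\wedge e_1^s)\vee(All(e_0^-)\wedge e_2^s),\\
(f[\alpha])^s&=\langle push_\alpha\rangle e_f^s,\\
x^s&=base^s(x)\vee\bigvee_{\alpha\in\Delta}\langle pop_\alpha\rangle\alpha(x)^s .
\end{aligned}$$

The formulas $base^s$ handle stacks that do not begin with a private symbol. We put
$$base^+(g_i)=\bigvee_{a\in\Sigma}\langle pop_a\rangle y_{i,a}^+,\qquad base^-(g_i)=\Big(\bigwedge_{\gamma\in\Gamma}[pop_\gamma]\bot\Big)\vee\bigvee_{a\in\Sigma}\langle pop_a\rangle y_{i,a}^- .$$
For every other variable, $base^+(x)=\bot$ and $base^-(x)=\bigwedge_{\alpha\in\Delta}[pop_\alpha]\bot$.

The equations are monotone. By Bekić's principle their least solution is given by closed stack formulas, which we also call $e^+$ and $e^-$. We say that $e$ *has value $Y$ on* a component $C$ if $[\![e^+]\!]\cap C=Y$ and $[\![e^-]\!]\cap C=C\setminus Y$.

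**Lemma 8 (Simulation).** *Suppose every variable has a value on a component $C$. If $e$ evaluates to $Y$ in the frame $C$ with these values, then $e$ has value $Y$ on $C$.*

*Proof.* We use induction on the height of the evaluation, for all components at once. Variables, constants, Boolean operations and modalities are immediate.

**Case conditional.** By induction, $e_0$ has its computed value on $C$. If this value is non-empty, then $Some(e_0^+)$ holds throughout $C$ and $All(e_0^-)$ holds nowhere on $C$. If it is empty, the reverse is true. So the equation selects the branch that is evaluated.

**Case $f[\alpha]$.** By induction, each $\alpha(x)$ has its computed value $Y_x$ on $C$. The set $\alpha C=\{\alpha w\mid w\in C\}$ is a component isomorphic to $C$. By the equation for variables, $x$ has value $\alpha Y_x$ on $\alpha C$. By induction, $e_f$ has value $\alpha Y$ on $\alpha C$. Hence $f[\alpha]$ has value $Y$ on $C$. ∎

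Let $\Lambda$ consist of $\Sigma$ and the symbols $inc_x$. The set $\Lambda^*$ is a union of levels.

**Lemma 9 (Realisation).**

1. *On every component $C\subseteq\Lambda^*$, all variables have values. These values are generated by the tuple $X_C$ of values of $g_1,\dots,g_k$.*
2. *For every $F\in\mathcal C_k$ there is a component $C\subseteq\Lambda^*$ with $C/X_C\cong F$, on which all variables other than the $g_i$ have value $\emptyset$.*

*Proof.* For the first item we use induction on length. On $\{\varepsilon\}$ every variable has value $\emptyset$. By Lemmas 7 and 8, pushing $inc_x$ advances $x$ one place in the cyclic enumeration and preserves the other values.

Now let $C$ be a component of $\Sigma\otimes D$, where $y_{i,a}$ has value $Y_{i,a}$ on the component $D$. Then $g_i$ has value
$$C\cap\bigcup_{a\in\Sigma}aY_{i,a} \tag{3}$$
on $C$, and all other variables have value $\emptyset$.

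For the second item we follow Definition 1. The base case is $\{\varepsilon\}$. Suppose $D$ realises $F$, with quotient map $h:D\to F$. Let $C'$ be a component of $\Sigma\otimes F$ with a $k$-colouring $X'$, and put
$$Y_{i,a}=\{w\in D\mid(a,h(w))\in X'_i\}.$$
Each of these sets is a union of bisimilarity classes, so it is generated by $X_D$. By pushing suitably many symbols $inc_{y_{i,a}}$, we replace $D$ by an isomorphic component on which each $y_{i,a}$ has value $Y_{i,a}$.

Choose a component $C$ of $\Sigma\otimes D$ that $id\times h$ maps onto $C'$. By (3), $X_C$ is the inverse image of $X'$. Hence $C/X_C\cong C'/X'$. ∎

Define
$$\Phi_{k,\mathcal M}=\mu Z.\,Halt^+\vee\bigvee_{\lambda\in\Lambda}\langle push_\lambda\rangle Z .$$
This formula is computable in time elementary in $k+|\mathcal M|$.

**Lemma 10 (Halting).** *If $\varepsilon\in[\![\Phi_{k,\mathcal M}]\!]$, then $\mathcal M$ halts. If $\mathcal M$ halts within $j$ steps and some frame of $\mathcal C_k$ has at least $j$ points, then $\varepsilon\in[\![\Phi_{k,\mathcal M}]\!]$.*

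*Proof.* The formula holds at $\varepsilon$ iff $Halt^+$ holds at some stack of $\Lambda^*$. By Lemmas 8 and 9, $Halt$ has its computed value on every component in $\Lambda^*$. This gives the first claim.

For the second, realise the frame by Lemma 9. The enumeration then has $m\ge2^j>j$ members. After pushing $inc_z$ exactly $j$ times we have $z=Y_j$, and $Halt$ evaluates to $1$. ∎

### 6.3 Proof of Theorem 1

If $\mathcal R$ is tame, then Lemma 1 and Proposition 6 give conditions 1 and 2.

Suppose $\beta(k)$ is infinite for some $k$, and carry out the construction above for any fixed $\mathcal M$. Realise a frame $F\in\mathcal C_k$ by a component $C$ as in Lemma 9. Let $w\in C$ and $m=2^{|F|}$. Then
$$(inc_z)^i\,(inc_y)^j\,w\in[\![Eq^+]\!]\iff i\equiv j\pmod m .$$
So $[\![Eq^+]\!]$ has at least $m$ left quotients. The formula does not depend on $F$, and $m$ is unbounded. Hence its denotation is not regular, and condition 2 implies tameness.

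Finally, suppose $MC(\mathcal R)$ is decidable in time $T$. For a counter machine $\mathcal M$, let $\mathcal M_k$ be the machine that loads the code of $\mathcal M$ and the number $k$ into its counters and then runs $\mathcal M$. Let $\mathcal D$ be a counter machine which, given the code of $\mathcal M$ and $k$, decides whether $\varepsilon\in[\![\Phi_{k,\mathcal M_k}]\!]$. It loops if the answer is yes and halts if the answer is no.

Consider $\mathcal D_k$, which asks this question about itself. A positive answer would make it loop, contradicting the first part of Lemma 10. So the answer is negative and $\mathcal D_k$ halts. By the second part of Lemma 10, its running time exceeds the size of every frame in $\mathcal C_k$. Thus $\mathcal R$ is tame.

Counter machines simulate Turing machines with elementary overhead. Therefore $\beta(k)\le E_0(T(E_0(k)))$ for some elementary $E_0$. With Section 4.1, this gives the stated bound on the running time of saturation. ∎

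## 7 Applications

We use a sufficient condition for tameness that is a variant of bounded shrub-depth [7]. Fix a number $m$. One-point frames have *$m$-height* at most $d$ for every $d\ge0$. A frame has $m$-height at most $d+1$ if it can be built as follows: take a disjoint union of frames of $m$-height at most $d$, partition its points into at most $m$ classes, and add to each relation some products of two classes.

**Lemma 11 (Bounded Height).** *The contraction of a $k$-coloured frame of $m$-height at most $d$ has size bounded in terms of $k,m,d$. Hence $\mathcal R$ is tame if, for some $m$, its components have bounded $m$-height. This holds if their simple paths have bounded length.*

*Proof.* We use induction on $d$. Add the $m$ classes as colours. By induction, each part of the disjoint union has a contraction of bounded size. There are boundedly many coloured frames of that size, so the union has boundedly many bisimilarity classes.

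Its bisimilarity remains a bisimulation when the products are added, because bisimilar points receive the same new successors. This proves the bound. By Lemma 9, every frame of $\mathcal C_k$ is the contraction of a $k$-coloured component, which gives tameness.

If simple paths have bounded length, each component has a depth-first search tree of bounded depth. No edge joins the subtrees of two different children of the root. Give the root its own class, and classify every other point by the set of relations joining the root to it. Induction on the depth then bounds the $m$-height for $m=2^{|\mathcal R|}+1$. ∎

For a stack $v$, let $Suf(v)$ be its set of suffixes. The family $\{Suf(v)\}$ is causal, because $Suf(v)$ is closed under suffixes and meets each level at most once. On the level of $v$ it marks $v$ alone.

*Proof of Theorem 2.* By Theorem 1, we may replace decidability by tameness throughout.

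**Item 1.** Let $v$ be a stack with component $C$. Whether $w$ is related to $v$ by a composition $R_1\cdots R_j$ is expressed at $w\in C$ by $\langle R_1\rangle\cdots\langle R_j\rangle Suf(v)$. This can be evaluated in $C/Suf(v)$, which belongs to $\mathcal C_1$ by Lemma 2. A composition is thus determined by the relations it induces on the frames of $\mathcal C_1$. So tameness implies that the monoid is finite.

Conversely, the property of having boundedly many images and preimages is preserved by residuals, converses and compositions. If the monoid is finite, components therefore have bounded size, and Lemma 11 applies.

For an invertible Mealy automaton reading from the top, the non-empty residuals of states and their inverses are again states and their inverses. The monoid is thus the generated group, possibly with the empty relation added.

**Item 2.** Closure adds at most the empty relation. Suppose the relations form a chain $R_1\subset\dots\subset R_h$. A class of $R_i$, equipped with $R_1,\dots,R_i$, is obtained from a disjoint union of classes of $R_{i-1}$ (of points, if $i=1$) by making $R_i$ total. So components have $1$-height at most $h$.

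Otherwise there are $R,R'\in\mathcal R$ and symbols $a,b,c,d$ such that $a,b$ are related by $R$ but not by $R'$, while $c,d$ are related by $R'$ but not by $R$. Let $v_{i,j}$ be the word of length $2l$ whose odd positions spell $b^ia^{l-i}$ and whose even positions spell $d^jc^{l-j}$. Among these words, $R$ relates exactly those with equal $j$, and $R'$ exactly those with equal $i$.

Let $J=(bd)^*(\varepsilon+bc)(ac)^*$. Apart from loops, $R\cup R'$ induces on the words of $J$ of length $2l$ the path
$$v_{0,0},\ v_{1,0},\ v_{1,1},\ v_{2,1},\ \dots,\ v_{l,l}.$$
Take a deterministic automaton for $J$ that reads from the bottom, with $r$ states. The sets of stacks leading to each state, together with $Suf(v_{0,0})$, form a causal family of $r+1$ sets. Distance from $v_{0,0}$ along the path is modally definable from these sets, so the points of the path are pairwise non-bisimilar. By Lemma 2, $\beta(r+1)\ge2l+1$ for every $l$.

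**Item 3.** Necessity follows from item 1. Since the automaton reads from the bottom, every residual of $\tau$ is contained in $\tau$. If $\tau^i=\tau^j$ with $i<j$, each component is a cycle of length at most $j$ with trees of height at most $i$ attached. Its simple paths have bounded length, so Lemma 11 applies.

**Item 4.** We use Kari's theorem [11]. Given a one-dimensional cellular automaton with local rule $g:\Sigma^2\to\Sigma$ and a state $0$ such that $g(a,0)=g(0,a)=0$ for all $a$, it is undecidable whether the automaton is *nilpotent*, that is, whether some power maps every configuration to the zero configuration. Put
$$\tau(a_1\cdots a_l)=g(a_1,a_2)\cdots g(a_{l-1},a_l)\,0 .$$
This map is computed by a Mealy automaton reading from the bottom. Its powers agree with those of the cellular automaton on words padded with zeros, and every word eventually becomes a word of zeros.

Hence $\tau$ has finitely many powers iff some power sends all words to words of zeros. This holds iff the cellular automaton is nilpotent. Item 3 completes the reduction. ∎

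**Example 1.** Let $\Sigma=\{0,1\}^2$, and let $\tau_i$ clear the $i$th bit of every shared symbol. The set $\{\tau_1,\tau_2\}$ is deterministic and has a finite closure, so it is covered by [16]. However, $\tau_i$ followed by its converse is a letterwise equivalence, and these two equivalences are incomparable. By item 2, model checking with backwards modalities is undecidable.

**Example 2.** Tameness does not bound the contractions of arbitrarily coloured levels. Let $\Sigma=\{0,1,\#\}$. On words $u\#v$ with $u,v$ binary, let one transduction replace $u$, and another replace $v$, by any binary word of the same length.

The resulting components are products $\{0,1\}^i\times\{0,1\}^j$ in which rows and columns are cliques. Colouring a staircase and its first point gives arbitrarily large contractions.

In Definition 1, however, the frames obtained before $\#$ is pushed are cliques with at most $2^k$ points. The later frames are single points, or contractions of $k$-coloured products $\{0,1\}^i\times F$ with $|F|\le2^k$. These products have $2^k$-height at most $2$. By Lemma 11, the two transductions form a tame set.

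## 8 Conclusion and Future Work

For pushdown systems with length-preserving rational transductions and private symbols, decidability of the μ-calculus with backwards modalities coincides with regularity of its denotations. One saturation algorithm handles every decidable case, with at most an elementary loss in running time.

The proof that tameness is necessary uses both the private symbols and the backwards modalities, and the algorithm uses preservation of length. We leave open whether decidability and regularity still coincide when one of these assumptions is dropped.
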